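# Sharper Additive Guarantees for Markov Random Field MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved additive guarantees are given for MAP estimation in pairwise Markov random fields with arbitrary potentials. The quadratic and linear programming relaxations are known to lose at most $S/4$, where $S$ is the total absolute value of the edge parameters. A rounding of a semidefinite relaxation is shown to lose at most $0.158\,S$, for any number of labels. For two labels the bound is $c_\star S$, with an explicit constant $c_\star\approx0.0569$ that is optimal given the hardness of Unique Games. The guarantee for the convex quadratic relaxation is also strengthened for every diagonal shift, in some cases by a factor proportional to the number of nodes.

## 1. Introduction

Finding a most probable labeling of a Markov random field, the maximum a posteriori (MAP) problem, is a basic step in vision, coding and computational biology. The problem is NP-hard. When the potentials have mixed signs, the optimal energy may be zero or negative, so it is natural to judge an algorithm by its *loss*: the optimal energy minus the energy of the labeling returned.

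Ravikumar and Lafferty (2006) made a quadratic relaxation concave by subtracting a diagonal matrix $D$, and their Theorem 3.3 bounds the resulting loss by $\frac14\operatorname{tr}D$. For their explicit choice of $D$ this equals $S/4$, where $S$ is the sum of the absolute edge parameters. Kumar et al. (2009) proved that the standard linear relaxation dominates the quadratic one, that it obeys the same bound $S/4$, and that this bound is tight. Stronger relaxations have since been developed (Huang et al., 2014; Lev-Ran et al., 2026), but we know of no constant below $1/4$ that has been proved for an arbitrary number of labels. For a fixed label set, Raghavendra (2008) relates the best possible guarantee to a semidefinite integrality gap, without evaluating the gap. More is known for two labels. O'Donnell and Wu (2008) settled Max-Cut, which has no node potentials. The rounding of Raghavendra and Tan (2012) accommodates node potentials, and its numerically computed ratio of about $0.858$ translates into a loss of about $0.071\,S$. Austrin and Stanković (2019) gave a numerically matching hardness ratio under cardinality constraints.

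In this paper we lower the constant $1/4$ to less than $0.158$, for every graph, every number of labels and all potentials. The algorithm rounds the label indicators without requiring one label per node, and then repairs the conflicts in a single greedy pass. For two labels we determine the optimal constant, $c_\star\approx0.0569$, by locating the worst case of the Raghavendra–Tan rounding analytically. We also treat general $D$. Here the constant in $\frac14\operatorname{tr}D$ is NP-hard to improve, but a different rounding of the same convex program gives a spectral bound that is strictly smaller on every nontrivial instance.

Section 2 fixes notation and collects the facts we need. Section 3 analyzes the semidefinite relaxation, first for two labels and then in general. Section 4 treats arbitrary diagonal shifts, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notation and Background

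Consider a graph with $n$ nodes, each taking one of $k\ge2$ labels. We write $a=(s;j)$ for the pair consisting of node $s$ and label $j$. A pairwise model is specified by the polynomial

$$f(\mu)=\sum_a\theta_a\mu_a+\sum_{\{a,b\}}\theta_{ab}\,\mu_a\mu_b, \tag{1}$$

where $\theta_{ab}=0$ unless $a$ and $b$ belong to distinct adjacent nodes. Let $\mathcal P$ be the polytope of vectors $\mu\ge0$ with $\sum_j\mu_{s;j}=1$ for all $s$. Its vertices are the labelings. The energy $E(y)$ of a labeling $y$ is the value of $f$ at the corresponding vertex. We put

$$e^*=\max_yE(y),\qquad S=\sum_{\{a,b\}}|\theta_{ab}|.$$

The node parameters do not enter $S$. We treat solutions of convex programs, eigenvalues and Gaussian samples as exact. Finite precision adds an arbitrarily small error at polynomial cost.

### 2.1. The Convex Quadratic Relaxation

Let $\Theta$ be the symmetric matrix with entries $\theta_{ab}/2$. A *shift* is a positive diagonal matrix $D=\operatorname{diag}(d_a)$ with $D\succeq\Theta$. Define

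$$R(\mu)=\sum_ad_a\mu_a(1-\mu_a),\qquad f_D=f+R.$$

Then $f_D$ is concave and agrees with $f$ on labelings. From a maximizer $\mu^*$ of $f_D$ on $\mathcal P$, Ravikumar and Lafferty (2006) obtain a labeling with

$$e^*-E(y)\le R(\mu^*)\le\tfrac14\operatorname{tr}D. \tag{2}$$

The diagonally dominant choice $d_a=\sum_b|\Theta_{ab}|$ has trace $S$.

### 2.2. Gaussian Probabilities

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $H=2\Phi-1$. For standard normals $Z,Z'$ with correlation $\rho$, let

$$\Gamma_\rho(p,q)=\Pr[Z\le\Phi^{-1}(p),\ Z'\le\Phi^{-1}(q)].$$

Throughout, we write $p=\Phi(u+v)$ and $q=\Phi(u-v)$, and for $0\le r<1$ we set

$$\kappa=\sqrt{\frac{1+r}{1-r}},\qquad\omega(u,r)=\frac{e^{-u^2/(1-r)}}{2\pi\sqrt{1-r^2}}.$$

The derivative of $\Gamma_\rho$ in $\rho$ is the bivariate normal density (Plackett, 1954). This and conditioning give the standard formulas below, the last of which is due to Owen (1956):

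$$\Gamma_{-r}(p,q)=pq-\int_0^r\omega(u,\tau)\,e^{-v^2/(1+\tau)}\,d\tau, \tag{3}$$

$$\partial_p\Gamma_{-r}=\Phi(\kappa u-v/\kappa),\qquad\partial_q\Gamma_{-r}=\Phi(\kappa u+v/\kappa), \tag{4}$$

$$\Gamma_{-r}(p,p)=p-\frac1\pi\int_0^\kappa\frac{e^{-u^2(1+x^2)/2}}{1+x^2}\,dx. \tag{5}$$

Integrating the density from $\rho=0$ to $\rho=1$ gives

$$\Phi(x)(1-\Phi(x))=\tfrac14e^{-M(x^2)},\qquad M(z)=-\ln\mathbb E\,e^{-zY}, \tag{6}$$

where $Y=1/(1+\cos\alpha)$ and $\alpha$ is uniform on $[0,\pi/2]$. Here $Y\ge\frac12$, $\mathbb EY=\frac2\pi$, and $\mathbb E(Y-\frac12)^2=\frac14-\frac2{3\pi}<0.038$. The quantities $M'(z)$ and $-M''(z)$ are the mean and variance of $Y$ after reweighting by $e^{-zY}$. For $z\ge0$ this reweighting can only lower the mean of an increasing function of $Y$. Therefore

$$\tfrac12\le M'(z)\le M'(0)=\tfrac2\pi,\qquad M''(z)\ge-0.038. \tag{7}$$

By (6) and (7), the derivative $\varphi/(\Phi(1-\Phi))$ of $\ln(\Phi/(1-\Phi))$ is even and nondecreasing in $|x|$. So for fixed $u\le0$, the sum of the log-odds of $p$ and $q$ is nonincreasing in $v\ge0$, and

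$$r_0(p,q):=\sqrt{\frac{pq}{(1-p)(1-q)}}\le\frac{\Phi(u)}{1-\Phi(u)}. \tag{8}$$

## 3. Semidefinite Relaxation

We use the standard semidefinite relaxation, with a vector $\mathbf v_a$ for each indicator:

$$\begin{aligned}
\max\quad&\sum_a\theta_a\|\mathbf v_a\|^2+\sum_{\{a,b\}}\theta_{ab}\langle\mathbf v_a,\mathbf v_b\rangle\\
\text{subject to}\quad&\|\mathbf v_0\|=1,\qquad\textstyle\sum_j\mathbf v_{s;j}=\mathbf v_0,\\
&\langle\mathbf v_{s;j},\mathbf v_{s;l}\rangle=0\quad(j\ne l),\qquad\langle\mathbf v_a,\mathbf v_b\rangle\ge0.
\end{aligned} \tag{9}$$

Its value $e_{\rm SDP}$ is at least $e^*$. Fix an optimal solution, and put $p_a=\|\mathbf v_a\|^2=\langle\mathbf v_a,\mathbf v_0\rangle$ and $X_{ab}=\langle\mathbf v_a,\mathbf v_b\rangle$. For any two nodes the entries $X_{ab}$ form a joint distribution with marginals $p$, so

$$\max(0,p_a+p_b-1)\le X_{ab}\le\min(p_a,p_b). \tag{10}$$

We apply the rule of Raghavendra and Tan (2012) to every indicator. Draw one standard Gaussian vector $\mathbf g$, and set

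$$h_a=\mathbf 1\Big[\langle\mathbf g,\mathbf v_a-p_a\mathbf v_0\rangle\le\sqrt{p_a(1-p_a)}\;\Phi^{-1}(p_a)\Big], \tag{11}$$

with $h_a=p_a$ if $p_a\in\{0,1\}$. Then $\mathbb Eh_a=p_a$. The error in the pairwise terms is governed by the constant

$$c_\star=\max_{0<p\le1/2}\gamma(p),\qquad\gamma(p)=\Gamma_{-p/(1-p)}(p,p).$$

Numerically $c_\star\approx0.0569$, attained near $p=0.425$. We use only $0.05<c_\star<0.058$, which is proved below.

**Lemma 3.1.** *For all $a$ and $b$, $\;|\mathbb E[h_ah_b]-X_{ab}|\le c_\star$. Moreover, $c_\star>0.05$.*

*Proof.* Write $p,q,x$ for $p_a,p_b,X_{ab}$. By (10) the error vanishes if $p$ or $q$ is $0$ or $1$. Otherwise it equals

$$\Delta=\Gamma_\rho(p,q)-x,\qquad\text{where } x=pq+\rho\sigma,\quad\sigma=\sqrt{p(1-p)q(1-q)}.$$

We bound $\Delta$ over all triples satisfying (10). Complementing one event changes the sign of $\Delta$, so it suffices to prove $\Delta\le c_\star$. Complementing both events or exchanging them preserves $\Delta$, so we may assume $u\le0\le v$.

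Functions of two Gaussians with correlation $\rho$ have correlation at most $|\rho|$ (Gebelein, 1941). Hence $\Delta\le0$ if $\rho\ge0$. We may thus take $\rho=-r<0$, and then $x\ge0$ says that $r\le r_0(p,q)$. If $r=1$, then $p+q=1$ and $\Delta=0$, so assume $r<1$.

*Equal marginals.* Here $p=q\le\frac12$, $r\le p/(1-p)$, and

$$\Delta=\Delta_0(p,r):=rp(1-p)-\int_0^r\omega(u,\tau)\,d\tau.$$

On the boundary $r=p/(1-p)$ this is $\gamma(p)$. For $r\le\frac34$, equations (6) and (7) give

$$\partial_r\Delta_0\ge e^{-u^2}\Big(\frac14-\frac1{2\pi\sqrt{1-r^2}}\Big)>0.$$

We may therefore increase $r$ until we reach the boundary or $r\ge\frac34$. In the latter case $p\ge\frac37$, so $|u|<0.2$, and also $\kappa>2.5$. Thus

$$H(\kappa|u|)\ge H(2.5|u|)\ge2.5\,e^{-1/8}H(|u|)\ge2H(|u|).$$

By (4), $\partial_p\Delta_0=(1+r)H(|u|)-H(\kappa|u|)\le0$, so we may decrease $p$ to the boundary. This proves $\Delta_0\le c_\star$. In particular,

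$$c_\star\ge\Delta_0(\tfrac12,\tfrac34)=\frac3{16}-\frac{\arcsin(3/4)}{2\pi}>0.05.$$

*Unequal marginals.* Suppose that $\Delta>c_\star$. Since $\Delta\le\Gamma_{-r}(p,q)\le pq$, we have $q>0.05$. Log-concavity of $\Phi$ also gives $\Phi(u)^2\ge pq>0.05$. Hence $|u|+v<1.65$ and $|u|<0.77$, which imply $u^2+v^2/6<0.723$.

Let $L(x)=M(x^2)/2$. By (7), $L''(x)=M'(x^2)+2x^2M''(x^2)\ge\frac2\pi-0.114x^2$. Consequently

$$\begin{aligned}
L(u+v)+L(u-v)-2L(u)&=\int_{-v}^v(v-|\tau|)L''(u+\tau)\,d\tau\\
&\ge v^2\Big(\frac2\pi-0.114\big(u^2+v^2/6\big)\Big)\ge0.55v^2.
\end{aligned}$$

With $\bar p=\Phi(u)$, equation (6) now gives $\sigma\le\bar p(1-\bar p)e^{-0.55v^2}$. Using (3) and $e^{-z}\ge1-z$, we obtain

$$e^{0.55v^2}\Delta\le\Delta_0(\bar p,r)+v^2\int_0^r\omega(u,\tau)\Big(\frac1{1+\tau}-0.55\Big)d\tau.$$

By (8), the equal-marginal case applies to $(\bar p,r)$. The integral is at most

$$\int_0^{9/11}\Big(\frac1{1+\tau}-0.55\Big)\frac{d\tau}{2\pi\sqrt{1-\tau^2}}=\frac{1-\sqrt{0.1}-0.55\arcsin(9/11)}{2\pi}<0.025.$$

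Since $0.025<0.55c_\star$, we get $e^{0.55v^2}\Delta\le c_\star(1+0.55v^2)$. This contradicts $\Delta>c_\star$. $\square$

For two labels nothing more is needed.

**Theorem 3.2.** *If $k=2$, then (11) defines a labeling $y$ almost surely, and*

$$\mathbb E\,E(y)\ge e_{\rm SDP}-c_\star S\ge e^*-c_\star S.$$

*Proof.* The two labels of a node have opposite centered vectors and opposite thresholds, so almost surely exactly one is selected. The node terms of (9) are preserved in expectation. By Lemma 3.1, each pairwise term changes by at most $c_\star|\theta_{ab}|$. $\square$

### 3.1. Conflicts Between Labels

With more labels, rule (11) may select several labels at a node, or none. Two labels of one node, with marginals $p$ and $q$, are both selected with probability $\Gamma_{-r_0(p,q)}(p,q)$. We bound this probability using the affine function

$$\ell(p)=0.18p-0.0117,$$

beginning with the case $p=q$.

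**Lemma 3.3.** *We have $c_\star<0.058$, and $\gamma(p)\le\ell(p)$ for $0.15\le p\le0.5$.*

*Proof.* For $p\le0.15$ we have $\gamma(p)\le p^2<0.058$, and $\gamma(\frac12)=0$.

For $0.39\le p<0.5$, put $t=\sqrt{1-2p}=1/\kappa<0.47$. Then $|u|=H^{-1}(t^2)\le\frac{14}{11}t^2$, because $H^{-1}$ is convex on $[0,1)$ and $H^{-1}(0.22)<0.28$. Applying $e^{-z}\ge1-z$ in (5),

$$\gamma(p)\le\frac{\arctan t}\pi-\frac{t^2}2+\frac{u^2}{2\pi t}\le\chi(t):=\frac{\arctan t}\pi-\frac{t^2}2+0.26t^3.$$

On $[0,0.47]$ we have $\chi''\le-\frac14$, while $\chi(0.4)<0.0578$ and $|\chi'(0.4)|<0.001$. So $\gamma(p)<0.058<\ell(p)$ in this range.

On $[0.15,0.39]$ we interpolate between seven values. They follow from (5) on replacing the exponential by its Taylor polynomial of degree nine, which changes the result by less than $10^{-5}$.

| $p$ | .15 | .20 | .25 | .30 | .33 | .36 | .39 |
|---|---|---|---|---|---|---|---|
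| $\gamma(p)\le$ | .0139 | .0222 | .0314 | .0408 | .0462 | .0511 | .0549 |
| $\ell(p)=$ | .0153 | .0243 | .0333 | .0423 | .0477 | .0531 | .0585 |

To control the interpolation error, let $r=p/(1-p)$, so that $r'=(1+r)^2$ and $r''=2(1+r)^3$. Regard $\omega$ as a function of $(p,r)$. Since $x\varphi(x)\le\frac14$, its partial derivatives satisfy

$$\omega_p=\frac{2\kappa|u|\varphi(\kappa u)}{1-r^2}\le\frac1{2(1-r^2)},\qquad\omega_r\le\frac{r\,\omega}{1-r^2}.$$

By (4), $\Gamma_{-r}(p,p)$ is convex in $p$ for fixed $r$. Therefore

$$-\gamma''\le2\omega_pr'+\omega_r(r')^2+\omega r''\le\frac{1+r}{1-r}+\frac{(1+r)^3(2-r)}{2\pi(1-r)\sqrt{1-r^2}}.$$

The right side increases with $r$. It is below $4$ at $p=0.3$ and below $9$ at $p=0.4$. Between consecutive table entries, $\gamma$ thus exceeds its chord by at most

$$\max\{4(0.05)^2,\ 9(0.03)^2\}/8=0.00125.$$

Every gap in the table is at least $0.0014$, and $0.0549+0.00125<0.058$. Both claims follow. $\square$

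**Lemma 3.4.** *If $p,q\ge0.15$ and $p+q\le1$, then $\Gamma_{-r_0(p,q)}(p,q)\le\ell\big(\frac{p+q}2\big)$.*

*Proof.* The left side is zero if $p+q=1$, so assume $p+q<1$ and $p\ge q$. Move the marginals according to $\dot p=-p(1-p)$ and $\dot q=q(1-q)$ until they meet. This keeps $r=r_0(p,q)$ fixed, keeps both marginals at least $0.15$, and does not increase $p+q$.

By Lemma 3.3, it suffices to show that $\Gamma_{-r}(p,q)$ does not decrease along the way. By (4), this is the inequality

$$\ln\frac{\Phi(\kappa u+v/\kappa)}{\Phi(\kappa u-v/\kappa)}\ge\ln\frac{p(1-p)}{q(1-q)}.$$

By (6) and (7), the right side is at most $\frac8\pi|u|v$. The function $\varphi/\Phi$ is convex (Sampford, 1953), so it lies above its tangent $\sqrt{2/\pi}-\frac2\pi x$. Integrating, the left side is at least

$$\frac{2v}\kappa\sqrt{\frac2\pi}+\frac4\pi|u|v.$$

It remains to check that $\kappa^2u^2\le\pi/2$. Inequality (8) gives $\kappa^2\le1/H(|u|)$, and $q\ge0.15$ gives $|u|<1.04$. Since $x^2/H(x)$ is increasing and $H(1.04)>0.7$, we get $\kappa^2u^2<1.04^2/0.7<\pi/2$. $\square$

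### 3.2. Repair by Iterative Updates

Call $a$ *light* if $p_a\le0.15$, and *heavy* otherwise. Each node has at most six heavy labels. The rounding procedure has three steps.

1. **Prune.** For each term $\theta_{ab}\mu_a\mu_b$ with a light index, say $a$, delete the term if $\theta_{ab}>0$, and replace it by $\theta_{ab}\mu_a$ if $\theta_{ab}<0$. Call the resulting polynomial $\tilde f$.
2. **Threshold.** Draw the binary vector $h$ by (11).
3. **Repair.** Visit each node once. Replace its $k$ coordinates by the indicator of the label that maximizes $\tilde f$, with all other coordinates held at their current values.

The last step is one pass of iterated conditional modes (Besag, 1986), started from a point that may lie outside $\mathcal P$. Our main result bounds the loss of this procedure.

**Theorem 3.5.** *For every graph, every $k$ and all parameters $\theta$, the procedure runs in polynomial time and returns a labeling $y$ with*

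$$\mathbb E\,E(y)\ \ge\ e_{\rm SDP}-\big(c_\star+\tfrac1{10}\big)S\ \ge\ e^*-0.158\,S.$$

The loss is nonnegative, so by Markov's inequality the best of $O(\log(1/\eta))$ runs has loss at most $0.158\,S$ with probability at least $1-\eta$. The proof compares the greedy repair with a priority rule, in the spirit of contention resolution (Chekuri et al., 2014), modified so as to preserve the marginals.

*Proof.* We have $\tilde f\le f$ on labelings. Let $\tilde\theta_{ab}$ denote the surviving pairwise coefficients, and let $\tilde S$ be their total absolute value.

Pruning a term lowers the objective of (9), at the fixed vectors, by $\theta_{ab}X_{ab}$ or by $|\theta_{ab}|(p_a-X_{ab})$. By (10), either amount is at most $0.15|\theta_{ab}|$. Lemma 3.1 then gives

$$\mathbb E\tilde f(h)\ge e_{\rm SDP}-0.15(S-\tilde S)-c_\star\tilde S. \tag{12}$$

Now consider the visit to node $s$, and drop $s$ from the subscripts. Let $w_j=\sum_b|\tilde\theta_{(s;j),b}|$. Order the labels so that $w_1\ge\dots\ge w_k$, and put $w_{k+1}=0$. Define

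$$\delta_j=\Pr[h_j=1\text{ and }h_l=1\text{ for some }l<j].$$

Label $j$ is the first selected label with probability $p_j-\delta_j$. So no label is selected with probability $\sum_j\delta_j$. Let $F$ be the indicator vector of the first selected label if there is one, and otherwise let $F_j=\delta_j/\sum_l\delta_l$. Then $F$ is almost surely a probability vector, and

$$\mathbb E(F_j-h_j)=0,\qquad\mathbb E(h_j-F_j)_+=\delta_j. \tag{13}$$

At the time of the visit, $\tilde f$ is affine in the coordinates of $s$, with random coefficients $B_j$. All other coordinates are $0$ or $1$, so $B_j$ lies in a deterministic interval $[\beta_j,\beta_j+w_j]$. The greedy choice is at least as good as $F$. By (13), the expected change in $\tilde f$ is therefore at least

$$\sum_j\mathbb E[(F_j-h_j)B_j]=\sum_j\mathbb E[(F_j-h_j)(B_j-\beta_j)]\ge-\sum_j\delta_jw_j.$$

This step does not require $B_j$ to be independent of $h$.

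If $w_m>0$, then the labels $1,\dots,m$ are all heavy, so $m\le6$. The average of $(p_j+p_l)/2$ over pairs of these labels is at most $1/m$. The union bound and Lemma 3.4 give

$$\sum_{j\le m}\delta_j\le\sum_{l<j\le m}\ell\Big(\frac{p_j+p_l}2\Big)\le\binom m2\ell(1/m)\le\frac m{20}.$$

The last inequality holds because, for $m=1,\dots,6$, the values of $\frac{m-1}2\ell(1/m)$ are $0$, $0.03915$, $0.0483$, $0.04995$, $0.0486$ and $0.04575$. Summation by parts yields

$$\sum_j\delta_jw_j=\sum_m(w_m-w_{m+1})\sum_{j\le m}\delta_j\le\frac1{20}\sum_jw_j.$$

Over all nodes the weights $w_j$ sum to $2\tilde S$, so the repair costs at most $\tilde S/10$ in expectation. Combining this with (12),

$$\mathbb E\,E(y)\ge e_{\rm SDP}-0.15(S-\tilde S)-\big(c_\star+\tfrac1{10}\big)\tilde S.$$

The theorem follows from $0.05<c_\star<0.058$. $\square$

## 4. General Diagonal Shifts

A shift may have trace much smaller than $S$, in which case (2) can be better than Theorem 3.5. We now strengthen both inequalities in (2) for every shift, without changing the convex program.

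Let $T$ be the space of vectors whose coordinates sum to zero at each node, and let $N=n(k-1)$ be its dimension. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues on $T$ of the form $\xi^\top(D-\Theta)\xi$ relative to $\xi^\top D\xi$. Put $\bar\lambda_m=\min(\lambda_m,1)$.

Let $W_m$ be the maximum of $R$ over the faces of $\mathcal P$ of dimension at most $m$. A node supported on $i$ labels contributes $i-1$ to the dimension and at most $d_{\max}(1-1/i)$ to $R$. Hence

$$W_0=0,\qquad W_m\le\min\{\tfrac14\operatorname{tr}D,\ \tfrac m2d_{\max}\}. \tag{14}$$

The best support of a given size at a node consists of the labels with the largest $d_a$, so the $W_m$ can be computed by dynamic programming over the nodes. Let $\Psi$ be the continuous function with $\Psi(0)=0$ and slope $\bar\lambda_m$ on $[W_{m-1},W_m]$. It is concave and nondecreasing, and $\Psi(z)\le z$.

**Theorem 4.1.** *From any $\mu\in\mathcal P$ one can compute, in deterministic polynomial time, a labeling $y$ with $E(y)\ge f_D(\mu)-\Psi(R(\mu))$. For $\mu=\mu^*$,*

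$$e^*-E(y)\le\Psi(R(\mu^*))\le\sum_{m=1}^N\bar\lambda_m(W_m-W_{m-1})\le\min\Big\{\frac14\operatorname{tr}D,\ \frac{d_{\max}}2\sum_{m=1}^N\bar\lambda_m\Big\}.$$

Thus large eigenvalues are charged as if they were equal to one. In particular, the loss is at most $\frac12d_{\max}\operatorname{rank}(D-\Theta)$, whatever the size of the model.

The closest earlier result is the cube-section theorem of Ball and Prodromou (2009). As Jiang et al. (2026) show, it implies that a quadratic form with zero diagonal attains at least the sum of its positive eigenvalues on some sign vector. That is the case of Theorem 4.1 with two labels, a uniform shift and $\mu$ at the center. For two labels and a uniform shift, the Gram–Schmidt walk (Harshaw et al., 2024) also gives a bound of this type, with the larger quantity $2\lambda_m/(1+\lambda_m)$ in place of $\bar\lambda_m$.

*Proof.* Suppose that $\mu$ lies in the relative interior of a face of dimension $m\ge1$. Then $W_{i-1}<R(\mu)\le W_i$ for some $i\le m$.

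Choose a nonzero direction $\xi$ parallel to this face that minimizes $\xi^\top(D-\Theta)\xi/\xi^\top D\xi$. By the Courant–Fischer theorem, the minimum is at most $\lambda_m$. It is also at most $1$, since a direction supported on one node has $\xi^\top\Theta\xi=0$. So the minimum is at most $\bar\lambda_m\le\bar\lambda_i$.

It follows that $f_D-\bar\lambda_iR$ is convex along the line through $\mu$ in direction $\xi$. At one of the two points where this line leaves the face, say $\mu'$, we therefore have

$$f_D(\mu')-f_D(\mu)\ge\bar\lambda_i\big(R(\mu')-R(\mu)\big)\ge\Psi(R(\mu'))-\Psi(R(\mu)).$$

The second inequality is the concavity of $\Psi$.

Moving to $\mu'$ lowers the dimension of the face and does not decrease $f_D-\Psi\circ R$. After at most $N$ moves we reach a labeling, where this function equals the energy. The displayed bounds follow from $e^*\le f_D(\mu^*)$, $R(\mu^*)\le W_N$, and summation by parts with (14). $\square$

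The diagonal blocks of $\Theta$ vanish, so the $\lambda_m$ average to one. Hence $\lambda_N<1$ unless $f$ is affine on $\mathcal P$, in which case the MAP problem is trivial. For $k=2$ we have $W_N>W_{N-1}$, and for $k\ge3$ we have $W_N<\frac14\operatorname{tr}D$. The sum $\sum_m\bar\lambda_m(W_m-W_{m-1})$ is therefore strictly below $\frac14\operatorname{tr}D$ on every nontrivial instance.

The improvement can be large. Consider the repulsive Potts model on the complete graph, with $\theta_{(s;j),(t;l)}=-2\cdot\mathbf 1[j=l]$ and arbitrary node potentials. A shift of least trace is $D=I$, for which (2) gives $nk/4$. On $T$ the form $D-\Theta$ has rank $k-1$, so Theorem 4.1 gives $(k-1)/2$. For $k=2$, odd $n$ and zero node potentials, $f_D(\mu^*)-e^*$ is exactly $\frac12$, so the rounding guarantee is attained.

## 5. Lower Bounds

We first show that Theorem 3.2 is optimal. We use the NP-hardness of Unique Games, conjectured by Khot (2002) and proved in a recent preprint (OpenAI, 2026). No other result in this paper depends on it.

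**Theorem 5.1.** *Given the NP-hardness of Unique Games, for every $k\ge2$ and $c<c_\star$ it is NP-hard to find a labeling with loss at most $cS$.*

*Proof.* We use Theorem 3.1 of Austrin and Stanković (2019), which extends a reduction of Austrin et al. (2011). Consider multigraphs whose vertex weights and edge weights each sum to one, with each vertex carrying half the weight of its incident edges. Write $w(A)$ for the weight of a vertex set $A$, and $w(A,A)$ for the weight of the edges inside it. For $0<q<\frac12$, $\rho=-q/(1-q)$ and $\eta>0$, their theorem shows that it is Unique Games-hard to distinguish the following cases:

- Some $A$ has $w(A)=q$ and cut weight at least $2q-2\eta$, so that $w(A,A)\le\eta$.
- Every $A$ has $w(A,A)\ge\Gamma_\rho(w(A),w(A))-\eta$.

Choose a rational $q$ with $\gamma(q)>c$. Let $\beta$ be the slope at $q$ of the convex function $p\mapsto\Gamma_\rho(p,p)$. Give a labeling the energy $\beta w(A)-w(A,A)$, where $A$ is the set of nodes with label $1$. Loops contribute node terms, so this is a pairwise model with $S\le1$.

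In the first case $e^*\ge\beta q-\eta$. In the second, convexity gives $e^*\le\beta q-\gamma(q)+\eta$. For small $\eta$ the gap exceeds $c$, and it still does after $\beta$ is replaced by a close rational. A labeling with loss at most $cS$ distinguishes the two cases. $\square$

Next we show that for general shifts an improvement must depend on the instance, as it does in Theorem 4.1. The proof adapts the long-code reduction for quadratic programs of Arora et al. (2005).

**Theorem 5.2.** *For every $c<\frac14$ it is NP-hard, given a two-label model and a shift $D$, to find a labeling with loss at most $c\operatorname{tr}D$.*

*Proof.* A Label Cover instance is a bipartite graph with a map $\pi:\Sigma\to\Sigma$ on each edge. An edge is satisfied if $\pi$ sends the label of its right endpoint to that of its left endpoint. For every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied (Arora et al., 1998; Raz, 1998).

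For $\psi:\{\pm1\}^\Sigma\to[-1,1]$, let $\|\psi\|^2=\mathbb E_z\psi(z)^2$ and $\hat\psi_i=\mathbb E_z[\psi(z)z_i]$. Decode $\psi$ to label $i$ with probability $|\hat\psi_i|/\max(1,\|\hat\psi\|_1)$, and to no label otherwise. Let $A_\pi(\psi,\psi')$ be the probability that independent decodings satisfy $\pi$.

Let $L_\pi$ be the linear space of pairs $\big(\sum_i\alpha_iz_{\pi(i)},\ \sum_i\alpha_iz_i\big)$. For a $[-1,1]$-valued pair in $L_\pi$, both coefficient vectors have $\ell_1$ norm at most one, so

$$A_\pi(\psi,\psi')=\sum_j|\hat\psi_j|\sum_{i:\pi(i)=j}|\alpha_i|\ge\|\psi\|^2.$$

The pairs with $\|\psi\|^2\ge A_\pi+\eta$ thus form a compact set disjoint from $L_\pi$. Hence there is an integer $K=K(\eta,\Sigma)$ such that, for all $\pi$ and all $[-1,1]$-valued pairs,

$$Q_\pi:=\|\psi\|^2-K\operatorname{dist}\big((\psi,\psi'),L_\pi\big)^2\le A_\pi+\eta.$$

Attach such a function to each vertex, and represent each of its values as the mean of $m$ spins in $\{\pm1\}$. Let $Q(x)$ be the average of $Q_\pi$ over the edges, as a function of the spin vector $x$. For a satisfiable instance, coordinate functions give $Q=1$. In the other case, decoding shows that $Q\le2\eta$ everywhere.

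Write $Q=x^\top(B_1-B_2)x$, where $B_1,B_2\succeq0$ come from the two terms of $Q_\pi$. By Cauchy–Schwarz, $B_1\preceq C$ for a diagonal matrix $C$ of trace one. Also $\operatorname{tr}B_2=O_{\eta,\Sigma}(1/m)$. Deleting the diagonal of $B_1-B_2$ changes $Q$ by a constant, and leaves a matrix $B\preceq C+\operatorname{diag}B_2$. For a large constant $m$, there is therefore a positive diagonal matrix $C'\succeq B$ with trace at most $1+\eta$.

Substitute $x_s=\mu_{s;1}-\mu_{s;2}$ in $x^\top Bx$. The resulting model has the shift $d_{s;1}=d_{s;2}=2C'_{ss}$, whose trace is at most $4(1+\eta)$. For small $\eta$ we have $4c(1+\eta)<1-2\eta$, so a labeling with loss at most $c\operatorname{tr}D$ distinguishes the two cases. $\square$

## 6. Conclusions

The additive guarantee $S/4$, shared by the convex quadratic and linear relaxations, has been lowered to $0.158\,S$ for all pairwise models. For two labels, the optimal constant for randomized polynomial time is $c_\star\approx0.0569$, given the hardness of Unique Games and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For arbitrary shifts, the trace bound has been replaced by a smaller spectral bound, and its worst-case constant has been shown to be optimal. We have not determined the best multiple of $S$ for three or more labels. Our results place it between $c_\star$ and $c_\star+\frac1{10}$.
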